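\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\Eh}{\hat{\mathcal{E}}}
\newcommand{\SNR}{\textsf{SNR}}
\newcommand{\FDR}{\textsf{FDR}}
\DeclareMathOperator{\tr}{tr}

\title{Finding Zeros Quickly: The Sensing Time Needed to Detect a Hole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a receiver must observe a wideband signal before it can name an unused channel. Channels are occupied independently by Gaussian transmissions, and $k$ is the mean number of occupied channels. At low occupancy and high signal-to-noise ratio (SNR) there is a sharp threshold at $(2\sqrt2/\pi)\,k/\sqrt{\log k}$ consecutive Nyquist samples, a vanishing fraction of what recovery of the spectrum requires. Below the threshold no detector improves on a blind guess. Above it, a multitaper energy detector reduces the error of the guess by an unbounded factor. We obtain the exact threshold for every occupancy bounded away from one, every sublinear number of requested holes, and every SNR tending to infinity. The constant comes from the gap probability of random unitary matrices. We also show that a free choice of sampling times can lower the threshold to $k/\log k$, and no further.
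\end{abstract}

\begin{IEEEkeywords}
Zero-Detection, White-Space Detection, Sensing Time, Sharp Thresholds, Toeplitz Determinants.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Sampling theory ties the cost of acquiring a signal to the amount of spectrum that it occupies. Landau's density theorem~\cite{landau} does so for multiband signals, and compressed sensing~\cite{crt} does so for sparse vectors. If $k$ out of $p$ channels are in use, then recovery takes at least of the order of $k$ samples.

A radio looking for white space needs only the location of a few empty channels. Yoo, Xie, Harms, Bajwa and Calderbank~\cite{yoo} isolated this \emph{zero-detection} problem. They argued that it should be cheaper than recovery, and that the saving matters most when the receiver has to act quickly. Their experiments support this view. However, their guarantee for finding one zero is derived from a condition that already separates all zeros from all non-zeros, and they left the case of large $k$ open.

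Later work gave further algorithms, based on sparse sensing matrices~\cite{zb} and on greedy pursuit~\cite{lmp}. Sample bounds are known for finding non-defective items by group testing~\cite{sm}, and for hole detection when channels can be observed separately~\cite{tcw,mn}. Minimal sampling rates are known for recovering a power spectrum from exact correlations~\cite{ce}. These results do not say how long the receiver has to listen. Indeed, a filter that isolates one channel is already of the order of $p$ Nyquist samples long. To our knowledge it was not known whether a hole can be found from an observation of length $o(k)$.

In this paper we show that it can, and we find the shortest such length to within a factor $1+o(1)$. An observation of length $o(k)$ has many transmissions in a typical resolution cell. A wide band nevertheless contains some unusually long runs of empty channels. An occupied stretch can imitate such a run, because Gaussian transmissions can cancel one another for a while. The threshold is the point at which real gaps become more likely than imitations.

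The probability of an imitation is governed by a Toeplitz determinant whose symbol has a gap. For a single gap in a flat symbol, its asymptotics are due to Widom~\cite{widom}, Dyson~\cite{dyson}, and Bothner, Deift, Its and Krasovsky~\cite{bdik}. We need a bound with the same exponent for an arbitrary collection of gaps in an irregular, possibly discrete, spectrum. We prove it with Fekete points~\cite{st} and rearrangement. We then localize it and use a Peierls argument~\cite{peierls} to rule out every detector below the threshold.

The models and two algorithms are described in Sec.~\ref{sec:formulation}, and the thresholds are stated in Sec.~\ref{sec:guarantee}. Sec.~\ref{sec:numerical} evaluates them and Sec.~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{Problem Formulation and Algorithms}\label{sec:formulation}
Write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. Logarithms are natural. Channel $i\in\{0,\dots,p-1\}$ is the frequency interval $[i/p,(i+1)/p)$. Each channel belongs to the occupied set $S$ independently with probability $\rho\le\rho_0$, where $\rho_0<1$ is fixed. The zero-support is $\mathcal E=S^c$. Put
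\[
k=\rho p,\qquad \kappa=p\log\frac1{1-\rho}.
\]
Thus $\kappa\asymp k$, and $\kappa\sim k$ if $\rho\to0$. A detector is any rule, possibly randomized, that maps the measurements to a set $\Eh$ of $\theta$ channels.

\subsection{Measurement Models}
\subsubsection{Sensing-time model}
The receiver observes $n$ consecutive samples
\begin{equation}\label{model1}
y_t=\sum_{i\in S}X_i(t)+w_t,\qquad t=0,\dots,n-1.
\end{equation}
The $X_i$ are independent stationary circular complex Gaussian processes, independent of $S$. The spectral measure $\nu_i$ of $X_i$ is carried by channel $i$ and has mass in $[1,P_0]$, where $P_0$ is fixed. It is otherwise arbitrary, so the model includes single tones on or off the grid, groups of tones, and continuous spectra. The noise $w_t\sim\mathcal{CN}(0,\sigma^2)$ is white and independent of the rest, and $\sigma=0$ is allowed. We set $\SNR=k/\sigma^2$ and $s=\log\SNR$.

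\subsubsection{Free-sampling model}
Each occupied channel carries one tone on the grid, and the receiver chooses any set $\mathcal T\subset\Z/p\Z$ of $n$ sampling times in advance:
\begin{equation}\label{model2}
y_t=\sum_{i\in S}x_i\,\ee(it/p)+w_t,\qquad t\in\mathcal T.
\end{equation}
The $x_i\sim\mathcal{CN}(0,1)$ are independent, and the noise is as before.

\subsection{Zero detection algorithms}\label{sec:algorithms}
Let $R=\kappa/n$. In model~\eqref{model1} we multiply all frequencies by $n$, so that they lie on the circle $\T_n=\R/n\Z$ and a resolution cell has length one. A union of channels of total length $a$ is then empty with probability $e^{-Ra}$. Let $\mathcal P$ be the space of filters $f(x)=\sum_{t=0}^{n-1}c_t\ee(tx/n)$, and let $Y(f)=\sum_tc_ty_t$ be the output of $f$. Given $S$, this output has variance $\int|f|^2dm_S$, where
\begin{equation}\label{eq:mS}
m_S=\sum_{i\in S}\nu_i+re^{-s}\,dx,\qquad r=k/n\asymp R,\quad r\le R.
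\end{equation}

Fix an even probability density $\varphi$ on $\R$ with spectrum in $[-1,1]$ and $\varphi(x)\le Ce^{-|x|^{0.9}}$; such functions exist~\cite{ingham}. The window $g_{a,\delta}=\one_{[-a,a]}*\delta\varphi(\delta\,\cdot)$ takes values in $[0,1]$, has spectrum in $[-\delta,\delta]$, and satisfies
\begin{equation}\label{eq:window}
\bigl|g_{a,\delta}(x)-\one_{[-a,a]}(x)\bigr|\le C\exp\Bigl(-\tfrac12\bigl(\delta\,\bigl||x|-a\bigr|\bigr)^{0.9}\Bigr).
\end{equation}

The first algorithm tests bands of a given length $L$. Put $W=\lceil R^{6/5}\rceil$, $\delta=R^{-1/20}$ and $s'=\min\{s,\pi L\}$. Let $V$ be the span of the harmonics $\ee(jx/W)$ with $\delta<j/W<1-\delta$. Choose a basis $h_1,\dots,h_N$ of $V$ that is orthonormal for the quadratic form
\begin{equation}\label{eq:G0}
\Gamma_0(h)=\int_{-W/2}^{W/2}|h|^2\bigl(\one_{|x|>L/2}+e^{-s'}\bigr)\,dx .
\end{equation}
For $h\in V$, let $Uh(x)=\sum_{l\in\Z}(g_{L,\delta}h)(x+ln)$. By Poisson summation $Uh\in\mathcal P$.

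\begin{algorithm}[h]
\caption{Zero-Detection by Gap Testing (ZD-Gap)}
\begin{algorithmic}[1]
\State Input: samples~\eqref{model1}, number of holes $\theta$, length $L$ equal to a whole number of channels.
\State Form $M=\lfloor n/L\rfloor$ disjoint bands of consecutive channels, each of length $L$.
\State For the band with center $c$, compute $Z=\sum_{j=1}^N|Y((Uh_j)(\cdot-c))|^2$. Flag the band if $Z\le R^6$.
\State If at least $Me^{-RL}/2$ bands are flagged, output $\theta$ of their channels uniformly at random. Otherwise output $\theta$ of all the channels uniformly at random.
\end{algorithmic}
\end{algorithm}

This is a multitaper energy detector~\cite{thomson} in which the tapers with the least leakage receive the most weight. It does not use the measures $\nu_i$. The second algorithm, for model~\eqref{model2}, applies when $n$ divides $p$. It uses the familiar fact that a vanishing measurement certifies all the channels folded into it~\cite{zb,pr}.

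\begin{algorithm}[h]
\caption{Zero-Detection by Aliasing (ZD-Alias)}
\begin{algorithmic}[1]
\State Input: samples~\eqref{model2} at the multiples of $p/n$, number of holes $\theta$.
\State Compute $z_j=n^{-1}\sum_{l=0}^{n-1}y_{lp/n}\,\ee(-jl/n)$. Flag the class $\{i\equiv j \bmod n\}$ if $|z_j|^2\le e^{-R}/R$.
\State If at least $ne^{-R}/2$ classes are flagged, output $\theta$ of their channels uniformly at random. Otherwise output $\theta$ of all the channels uniformly at random.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}\label{sec:guarantee}
We measure performance by the mean of the false-discovery proportion used in~\cite{yoo},
\[
\FDR=\E\,|\Eh\cap S|/\theta .
\]
For $\theta=1$ this is the probability of error. A blind guess has $\FDR=\rho$. We let $p\to\infty$, and $\rho,\theta,\sigma$ and the $\nu_i$ may all depend on $p$. The number of requested holes enters through
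\[
H=\log\min\{k,\ p/\theta\}.
\]
In particular $H=\log k$ when $\theta=1$.

\subsection{Performance Guarantee and Optimality of ZD-Gap}
\begin{definition}[Gap exponent]
For $L\ge0$ and $0<s\le\infty$, let
\[
\Phi_s(L)=\sup_v\Bigl\{\int_\R v-\D(v)\Bigr\},\qquad
\D(v)=\frac1{8\pi^2}\iint_{\R^2}\frac{(v(x)-v(x'))^2}{(x-x')^2}\,dx\,dx',
\]
where $v$ ranges over bounded functions with $0\le v\le s$ that vanish outside $[-L/2,L/2]$.
\end{definition}
The function $\Phi_s$ increases continuously from $0$ to $\infty$ (Lemma~\ref{lem:phi}).

\begin{thm}\label{thm:main}
In model~\eqref{model1}, suppose that $H\to\infty$ and $s\to\infty$, with $s=\infty$ allowed. Define $L_*$ and $n_*$ by
\[
\Phi_s(L_*)=H,\qquad n_*=\kappa L_*/H,
\]
and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $n\ge(1+\epsilon)n_*$, then ZD-Gap, run on the first $\lceil(1+\epsilon)n_*\rceil$ samples with the length $L$ chosen in Appendix~\ref{sec:ach}, has $\FDR=o(\rho)$.
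\item If $n\le(1-\epsilon)n_*$, then every detector has $\FDR\ge(1-o(1))\rho$, even if it knows all the $\nu_i$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:regimes}
n_*=\frac{2\sqrt2}{\pi}\,\frac{\kappa}{\sqrt H}\quad\text{if }s\ge\sqrt{8H},
\qquad\qquad
n_*\sim\frac{\kappa}{\log\SNR}\quad\text{if }s=o(\sqrt H).
\end{equation}
\end{thm}

\emph{Remarks:} A band of length $L$ is empty with probability $e^{-RL}$, so enough empty bands exist when $RL<H$. An occupied band looks empty with probability about $e^{-\Phi_s(L)}$, so an apparent gap can be trusted when $RL<\Phi_s(L)$. Some $L$ meets both conditions exactly when $n>n_*$.

The assumptions on $H$ and $s$ cover the whole range in which $o(k)$ samples can be useful. Suppose that $k\to\infty$ and $n=o(k)$, and that the SNR is bounded or $\theta\asymp p$. Lowering the noise or discarding outputs at random cannot hurt. Part~2, applied with a slowly growing $s$ or $H$, therefore gives $\FDR\ge(1-o(1))\rho$. In particular, support recovery needs $\Omega(k)$ samples, and at high SNR one hole is cheaper by a factor of order at least $\sqrt{\log k}$. The full gain is available at $\SNR=\exp\sqrt{8\log k}=k^{o(1)}$.

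Between the two regimes in~\eqref{eq:regimes}, the problem defining $\Phi_s$ is the dual of Dyson's Coulomb fluid problem~\cite{dyson,bdik}. For $s<\pi L$ his solution reads
\[
\Phi_s(L)=\frac{\pi^2L^2}8(1-\alpha^2)+\frac{sL}2\int_0^\alpha\sqrt{\frac{\alpha^2-x^2}{1-x^2}}\,dx,
\qquad\text{where}\quad
\int_\alpha^1\sqrt{\frac{x^2-\alpha^2}{1-x^2}}\,dx=\frac s{\pi L}.
\]
Our proofs do not use this formula.

\subsection{Performance Guarantee and Optimality of ZD-Alias}
\begin{thm}\label{thm:free}
In model~\eqref{model2}, suppose that $H\to\infty$ and $s\to\infty$. Let $n_\circ=\kappa/\min\{H,s\}$ and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $n$ divides $p$ and $(1+\epsilon)n_\circ\le n=O(n_\circ)$, then ZD-Alias has $\FDR=o(\rho)$.
\item If $n\le(1-\epsilon)n_\circ$, then every sampling set and every detector have $\FDR\ge(1-o(1))\rho$.
\end{enumerate}
\end{thm}

\emph{Remarks:} Without noise, spreading the samples in time saves a further factor of order $\sqrt H$. When $s=o(\sqrt H)$ the two thresholds agree to first order. In that range, consecutive samples are asymptotically optimal among all sampling sets.

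\section{Numerical Values}\label{sec:numerical}
Table~\ref{tab} evaluates the noiseless thresholds for $\theta=1$, together with the SNR from which each applies. These are values of the asymptotic formulas and not simulations. The error terms in our proofs decay slowly, so we do not claim that the formulas are accurate at these sizes.

\begin{table}[h]
\centering
\caption{Thresholds for finding one hole}\label{tab}
\begin{tabular}{c|cc|cc}
$k$ & $n_*/\kappa$ & SNR & $n_\circ/\kappa$ & SNR\\\hline
$10^4$ & 0.30 & 37 dB & 0.11 & 40 dB\\
$10^6$ & 0.24 & 46 dB & 0.07 & 60 dB\\
$10^9$ & 0.20 & 56 dB & 0.05 & 90 dB
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
A hole can be found long before the spectrum can be recovered, as was anticipated in~\cite{yoo}. We determined the required sensing time to first order, and showed that the transition from guessing to reliable detection is abrupt. Both converses use Gaussian transmissions and independent occupancy. Correlated occupancy remains to be treated, as does the best sampling set at high SNR when $p$ has no suitable divisor.

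\appendices
\section{Proof of Theorem 1}\label{sec:proof1}
Constants $c,C>0$ may depend on $\epsilon,\rho_0,P_0$, and all estimates are for large $p$.

\subsection{The gap exponent}
\begin{lem}\label{lem:phi}
\emph{(a)} $\Phi_s(L)\le\min\{\pi^2L^2/8,\,sL\}$, and $\Phi_s(L)=\pi^2L^2/8$ if $s\ge\pi L$.
\emph{(b)} $a\Phi_s(L)\le\Phi_s(aL)\le a^2\Phi_s(L)$ for $a\ge1$.
\emph{(c)} $\Phi_s(L)/(sL)\to1$ as $L/s\to\infty$.
\end{lem}
\begin{proof}
We have $\D(v)=\frac12\int|\xi||\hat v(\xi)|^2d\xi$, so the functional is concave. The multiplier $|\xi|$ maps the semicircle $v_0=2\pi(L^2/4-x^2)_+^{1/2}$ to a function equal to $1$ on $(-L/2,L/2)$. Hence $v_0$ is the maximizer when $s=\infty$. It has height $\pi L$ and gives the value $\frac12\int v_0=\pi^2L^2/8$. The bound $sL$ is immediate, and (a) follows.

The energy $\D$ is invariant under $v\mapsto v(\cdot/a)$, which gives the first inequality in (b). The map $v\mapsto av(\cdot/a)$ gives $\Phi_{as}(aL)=a^2\Phi_s(L)$ and hence the second. For (c), take $v=s\,v_1(\cdot/L)$, where $v_1$ is smooth, $0\le v_1\le\one_{[-1/2,1/2]}$, and $\int v_1$ is close to $1$.
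\end{proof}

This proves~\eqref{eq:regimes}; for its second part note that $L_*\ge H/s\gg s$. Let $R_*=\kappa/n_*=H/L_*$. By (a) and (b),
\begin{equation}\label{eq:Rstar}
R_*\le\min\{s,\ \pi\sqrt{H/8},\ \pi^2L_*/8\},\qquad\text{and either }R_*=\pi\sqrt{H/8}\ \text{ or }\ R_*\ge\pi s/8 .
\end{equation}
In both parts of the theorem we will have $R\asymp R_*$. Thus $R\to\infty$ and $R^2=O(H)=O(\log k)$, so $n$ exceeds every fixed power of $R$.

Put $\eta=R^{-1/2}$. A \emph{block} is a run of consecutive channels whose length lies in $[\eta,2\eta]$. Channels have length $n/p=O(1/R)$, so the circle, or any band of length at least one, can be partitioned into blocks.

\subsection{Two determinant bounds}
For a measure $m$ on $\T_W$, let $D_{N,W}(m)$ be the determinant of the Gram matrix in $L^2(m)$ of $N$ consecutive harmonics $\ee(jx/W)$. Part (b) of the next lemma says that no collection of gaps lowers this determinant much more than a single gap of the same total length.

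\begin{lem}\label{lem:det}
Suppose that $N/W\to1$, $2\le N\le R^2$ and $0<s\le R^2$.

\emph{(a)} If $L\le W/2$, then
\[
\log D_{N,W}\bigl((\one_{|x|>L/2}+e^{-s})dx\bigr)\le-\Phi_s(LN/W)+CN\log R .
\]
\emph{(b)} Let $\mu_j$ be finitely many measures of mass at least $\eta$, each carried by an arc $I_j$ of length at most $2\eta$. Let $b$ be the length of $\T_W\setminus\bigcup I_j$. If $b/W\to0$, then
\[
\log D_{N,W}\Bigl(e^{-s}dx+\sum\mu_j\Bigr)\ge-\Phi_s\bigl((1+o(1))(b+16N\eta)\bigr)-CN\log R .
\]
The $o(1)$ depends only on $N/W$, $b/W$ and $\eta$.
\end{lem}

\begin{proof}
Dilate by $N/W$. We may then assume that $W=N$ and that the arcs have length at most $3\eta$. For real $v$ on $\T_N$ with Fourier coefficients $\hat v_l$, let
\[
\D_\circ(v)=\sum_{l\ge1}l|\hat v_l|^2=\frac1{8\pi^2}\iint_{\T_N^2}(v(x)-v(x'))^2\,\frac{(\pi/N)^2}{\sin^2(\pi(x-x')/N)}\,dx\,dx'.
\]
The kernel equals $\sum_l(x-x'+lN)^{-2}$. If $v\ge0$ is bounded and carried by an interval of length $a\le N/2$, expanding the square gives
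\[
\D_\circ(v)=\D(v)-\frac1{4\pi^2}\sum_{l\ne0}\iint\frac{v(x)v(x')}{(x-x'+lN)^2}\,dx\,dx'.
\]
Lemma~\ref{lem:phi}(a), applied to multiples of $v$, gives $(\int v)^2\le\pi^2a^2\D(v)/2$. Therefore
\begin{equation}\label{eq:circle}
(1-Ca^2/N^2)\,\D(v)\le\D_\circ(v)\le\D(v).
\end{equation}

(a) The strong Szeg\H{o} theorem and the monotonicity of normalized Toeplitz determinants~\cite[Chs.~2 and~6]{simon} give, for bounded real $v$,
\[
\log D_{N,N}(e^{-v}dx/N)\le-\int v+\D_\circ(v).
\]
For every $v$ admissible in $\Phi_s(L)$ we have $\one_{|x|>L/2}+e^{-s}\le2e^{-v}$. Apply~\eqref{eq:circle} and optimize over $v$.

(b) \emph{Reduction to Fekete points.} Since $\log\det$ is concave and increasing, we may replace each $\mu_j$ by a unit atom at some point of $I_j$, at a cost of $CN\log R$. Let $X$ be the set of these points. Put $Q=0$ on $X$ and $Q=s$ elsewhere. A combination $f$ of $N$ harmonics satisfies $|f(x)|^2\le\int_{\T_N}|f|^2$. So for distinct points $x_1,\dots,x_N$, the Gram matrix of $\sum e^{-Q(x_j)}\delta_{x_j}$ is at most $N$ times ours. By Vandermonde's formula it suffices to bound from below the maximum of
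\[
\Psi=\sum_{i\ne j}\log|z_i-z_j|-\sum_jQ(x_j),\qquad z_j=\ee(x_j/N).
\]
The maximum is attained because $Q$ is lower semicontinuous. At a maximizer put
\[
q(z)=\prod_j(z-z_j),\qquad a_j=\log|q'(z_j)|,\qquad F=\max_x\bigl\{2\log|q(\ee(x/N))|-Q(x)\bigr\}.
\]
Moving $x_j$ cannot increase $\Psi$, and $|z-z_j|\le2$. Hence $F\le2a_j-Q(x_j)+\log4$ for each $j$, and
\begin{equation}\label{eq:psi}
\Psi=\sum_j(a_j-Q(x_j))\ge NF-\sum_ja_j-N\log4 .
\end{equation}

\emph{A test function.} Let $u(x)=2\log|q(\ee(x/N))|-F$. Then $\int u=-NF$, $u\le s$ everywhere, and $u\le0$ on $X$. The set $O=\{u>0\}$ consists of at most $2N$ arcs, because $|q|^2$ is a trigonometric polynomial of degree $N$. A point of $O$ farther than $3\eta$ from the boundary of $O$ lies in no $I_j$. So the $\eta$-neighborhood $O'$ of $O$ has length at most $b'=b+16N\eta$.

Let $\lambda=\exp(-R^{-5})$, and let $u_\lambda(x)=2\log|q(\lambda\ee(x/N))|-F$ be the Poisson integral of $u$. Then $u_\lambda\le s$, and outside $O'$ we have $u_\lambda\le CsR^{-5}N/\eta\le1$. Thus $v=(u_\lambda-1)_+$ is carried by $O'$, satisfies $0\le v\le s$, and has $\int v\ge-NF-N$. Using $|1-\lambda^2z|\ge\lambda|1-z|$ for $|z|=1$, we also get
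\[
\D_\circ(v)\le\D_\circ(u_\lambda)=\sum_{l\ge1}\frac{\lambda^{2l}}l\Bigl|\sum_jz_j^l\Bigr|^2=-\sum_{i,j}\log|1-\lambda^2z_i\bar z_j|\le-\sum_ja_j+CN\log R .
\]
Together with~\eqref{eq:psi}, these bounds give $\Psi\ge-(\int v-\D_\circ(v))-CN\log R$.

\emph{Rearrangement.} Symmetric decreasing rearrangement on the circle does not decrease $\iint v(x)v(x')K(x,x')$ when $K$ is a bounded nonincreasing function of distance~\cite{bt}. Applying this to truncations of the kernel of $\D_\circ$ shows that rearrangement does not increase $\D_\circ$. We may therefore assume that $v$ is carried by an interval of length $b'$. With $\gamma=Cb'^2/N^2=o(1)$, inequality~\eqref{eq:circle} and a dilation give
\[
\int v-\D_\circ(v)\le\int v-(1-\gamma)\D(v)\le(1-\gamma)\,\Phi_s\bigl(b'/(1-\gamma)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of the first part}\label{sec:ach}
Here $n=\lceil(1+\epsilon)n_*\rceil$, so $(1+\epsilon)R\le R_*\le CR$. By Lemma~\ref{lem:phi}(c) there is $K=K(\epsilon)\ge1$ with $\Phi_1(K)\ge K(1+\epsilon/2)/(1+\epsilon)$. Let $L$ be $\min\{L_*,Ks\}$, rounded down to a whole number of channels. By~\eqref{eq:Rstar} and Lemma~\ref{lem:phi},
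\begin{equation}\label{eq:L}
L\asymp R,\qquad RL\le H/(1+\epsilon),\qquad\Phi_{s'}(L)=\Phi_s(L)\ge(1+\epsilon/3)RL .
\end{equation}

Fix a band, translate its center to $0$, and write $g=g_{L,\delta}$. If $\Gamma_0(h)\le1$, then $|h|\le e^{s'/2}=e^{O(R)}$ everywhere. Since $(\delta W)^{0.9}\ge R^{1.03}$, the bound~\eqref{eq:window} gives
\begin{equation}\label{eq:Uh}
\bigl|Uh(x)-\one_{|x|\le W/2}\,g(x)h(x)\bigr|\le e^{-R}(1+|x|)^{-1},\qquad|x|\le n/2 .
\end{equation}

\emph{Empty bands are flagged.} Let $\Gamma_0(h)\le1$. On a unit interval of $\T_W$ outside the band, Bernstein's inequality shows that $h$ is within $(2\pi)^Je^{s'/2}/J!\le1$ of its Taylor polynomial of degree less than $J=\lceil R\rceil$. The supremum of such a polynomial on a unit interval is at most $J$ times its $L^2$ norm there, by expansion in Legendre polynomials. Hence $|h|\le CR$ outside the band.

Conditionally on the band being empty, the mean of $\sum_{i\in S}\nu_i$ vanishes on the band and gives mass at most $CR$ to each unit interval. By~\eqref{eq:Uh}, the signal contributes at most $CR^3W$ to the conditional mean of each $|Y(Uh_j)|^2$, and the noise contributes at most $CR$. So $\E[Z\mid\text{empty}]\le CNR^3W=o(R^6)$. An empty band is therefore flagged with probability $1-o(1)$.

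\emph{Other bands are rarely flagged.} Partition the band into blocks, and let $b$ be the total length of the empty ones. Choose one occupied channel in each nonempty block, and let $\tilde m$ be the sum of their spectral measures. Put $\Gamma_S(h)=\int|Uh|^2dm_S$. We have $g\ge1/2$ on the band, so~\eqref{eq:Uh} gives $\int|h|^2d\tilde m\le8\Gamma_S(h)+\Gamma_0(h)$. Hence
\[
\Gamma_0(h)+R^{-6}\Gamma_S(h)\ge R^{-7}\Bigl(\Gamma_0(h)+\int|h|^2d\tilde m\Bigr).
\]
The filter outputs are Gaussian given $S$, so
\[
\P(Z\le R^6\mid S)\le e\,\E[e^{-Z/R^6}\mid S]=e\,\frac{\det\Gamma_0}{\det(\Gamma_0+R^{-6}\Gamma_S)} .
\]
Apply Lemma~\ref{lem:det}(a) to the numerator and Lemma~\ref{lem:det}(b) to the denominator. Here $N\eta=o(R)$ and $N\log R=o(R^2)$. Lemma~\ref{lem:phi}(b) gives $\Phi_{s'}(b+o(R))\le(b/L)\Phi_s(L)+o(R^2)$. With~\eqref{eq:L} we obtain, uniformly in $S$,
\begin{equation}\label{eq:false}
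\P(\text{flagged}\mid S)\le\exp\bigl(-(1+\epsilon/3)R(L-b)+o(R^2)\bigr).
\end{equation}

Fix $\zeta\in(0,1)$. Let $X$ be the number of occupied channels in the band, and call the band \emph{busy} if $X>4\zeta RL$. There are at most $2^{L/\eta}=e^{o(R^2)}$ patterns of empty blocks, and each has probability at most $e^{-Rb}$. By~\eqref{eq:false},
\[
\P(\text{flagged},\ L-b>\zeta L)\le\exp\bigl(-RL-\epsilon\zeta RL/3+o(R^2)\bigr).
\]
For a pattern with $L-b\le\zeta L$ we have $\E[e^X;\text{pattern}]\le e^{-Rb+(e-1)R(L-b)}\le e^{-RL+3\zeta RL}$. By Markov's inequality,
\[
\P(\text{busy},\ L-b\le\zeta L)\le\exp\bigl(-RL-\zeta RL+o(R^2)\bigr).
\]
Also $\E e^X\le e^{2RL}$. Treating $X\le R^3$ and $X>R^3$ separately, we conclude that
\begin{equation}\label{eq:busy}
\E[X;\ \text{flagged and busy}]\le e^{-RL}.
\end{equation}

\emph{The output.} The number of empty bands is binomial with mean $\mu=Me^{-RL}\ge ckR^{-2}e^{-H/(1+\epsilon)}\to\infty$. The mean number of empty bands that are not flagged is $o(\mu)$. So the event $\mathcal G$ that at least $\mu/2$ bands are flagged has probability $1-o(1)$. On $\mathcal G$ the flagged bands contain at least $\mu Lp/(2n)\ge pe^{-RL}/4\ge\theta$ channels.

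In a band that is not busy, the occupied fraction is at most $4\zeta\kappa/p\le C\zeta\rho$. By~\eqref{eq:busy}, the busy bands contribute at most $2n/(Lp)=o(\rho)$ to the $\FDR$ on $\mathcal G$. The complement of $\mathcal G$ contributes $\E[|S|/p;\mathcal G^c]=o(\rho)$, by the Cauchy--Schwarz inequality. Since $\zeta$ is arbitrary, $\FDR=o(\rho)$.\hfill$\square$

\subsection{Proof of the second part}
Extra samples can be ignored, so we may take $n=\lfloor(1-\epsilon)n_*\rfloor$. Then $(1+\epsilon)R_*\le R\le CR_*$. Let $\mathcal N_S$ be the law of $\yb$ given $S$, and let $D_S=D_{n,n}(m_S)$ be the determinant of its covariance. The covariance increases with $S$. Comparing Gaussian densities gives
\begin{equation}\label{eq:dom}
\mathcal N_S\le(D_{S'}/D_S)\,\mathcal N_{S'}\qquad\text{whenever }S\subset S'\text{ and }D_S>0 .
\end{equation}
We use~\eqref{eq:dom} twice. First we show that a detector cannot locate a sparsely occupied region. Then we show that, away from such regions, it cannot favor an empty channel.

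Partition $\T_n$ into blocks, and let $B$ be the union of the empty ones. Fix an integer point of $\T_n$ and take it as the origin. Let $b(\tau)$ be the length of the part of $B$ within distance $\tau$ of the origin. Consider the arcs $[x-\ell,x+\ell]$ with integers $x,\ell$ such that
\[
1\le\ell\le\min\{s,n/4\},\qquad|x|\le\ell^{4/3}.
\]
Call such an arc \emph{sparse} if $B$ covers more than half of it. Let $\ell_*$ be the largest radius $\ell$ of a sparse arc, with $\ell_*=0$ if there is none, and put $d=\ell_*^{4/3}$. Call the origin \emph{typical} if
\[
b(R^2)\le(1+\epsilon/2)H/R\qquad\text{and}\qquad\ell_*\le8R .
\]

\begin{lem}\label{lem:typ}
The origin is atypical with probability at most $3e^{-(1+\epsilon/4)H}$.
\end{lem}
\begin{proof}
At most $R^3$ blocks meet $[-R^2,R^2]$. With $\gamma=(1+\epsilon/4)/(1+\epsilon/2)$, independence gives
\[
\E e^{\gamma Rb(R^2)}\le\bigl(1+e^{-(1-\gamma)\sqrt R}\bigr)^{R^3}\le2 .
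\]
So the first condition fails with probability at most $2e^{-(1+\epsilon/4)H}$. The second can fail only if $s>8R$, and in that case~\eqref{eq:Rstar} gives $H\le R^2$. An arc of radius $\ell$ is sparse with probability at most $2^{2\ell/\eta+2}e^{-R\ell}\le e^{-R\ell/2}$. Summing over the centers and over $\ell>8R$ gives at most $e^{-2R^2}\le e^{-2H}$.
\end{proof}

The next lemma limits the influence of distant gaps, even when there is no noise.

\begin{lem}\label{lem:growth}
Suppose that $\ell_*\le8R$. Then $D_S>0$, and every $f\in\mathcal P$ with $\int|f|^2dm_S\le1$ satisfies
\[
|f(x)|\le C\sqrt\eta\,\exp\bigl((d+|x|)^{4/5}\bigr),\qquad x\in\R .
\]
\end{lem}
\begin{proof}
Let $\omega(x)=(d+|x|)^{4/5}$. By periodicity, $M_f=\max|f|e^{-\omega}$ is attained at some $x_0$ with $|x_0|\le n/2$. The spectrum of $f$ lies in $[0,1]$, so $f'=f*\psi$ for a fixed kernel with $|\psi(x)|\le Ce^{-|x|^{0.9}}$. Since $|\omega(x)-\omega(x')|\le|x-x'|^{4/5}$, iteration gives
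\[
|f^{(j)}|\le A^jM_fe^{\omega}\qquad(j\ge0)
\]
for an absolute constant $A\ge1$. Let $\ell=\lceil(1+d+|x_0|)^{3/4}\rceil$, so that $\ell_*<\ell\le n/4$. We claim that
\begin{equation}\label{eq:claim}
|f(x_0)|\le\sqrt\eta\,e^{C\ell}.
\end{equation}
This suffices, because $C\ell-\omega(x_0)$ is bounded above. Positivity of $D_S$ then follows by homogeneity.

If $\ell>s$, then $|f(x_0)|^2\le\int_{\T_n}|f|^2dx\le e^s/r\le\eta e^\ell$, as claimed.

If $\ell\le s$, round $x_0$ toward zero to an integer $x_1$. The arc $I=[x_1-\ell,x_1+\ell]$ contains $x_0$ and is not sparse, so it contains at least $\ell/(3\eta)$ nonempty blocks. Each has $m_S$-mass at least one. At least $\ell/(6\eta)$ of them therefore contain a point where $|f|^2\le6\eta$. From these points, taken in order at equal steps, select $J=\lceil100A\ell\rceil$ nodes with spacing at least $\ell/(7J)$.

Interpolate $f$ at these nodes by an algebraic polynomial. At $x_0$ the absolute values of the Lagrange basis polynomials sum to at most $(28J)^{J-1}/(J-1)!\le C^J$. The remainder is at most
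\[
\frac{(2\ell)^J}{J!}\sup_I|f^{(J)}|\le\Bigl(\frac{2eA\ell}J\Bigr)^Je^{2\ell}|f(x_0)|\le\tfrac12|f(x_0)| .
\]
Hence $|f(x_0)|\le2C^J\sqrt{6\eta}$, which proves~\eqref{eq:claim}.
\end{proof}

The main step shows that some empty blocks can be filled at a cost in~\eqref{eq:dom} that is smaller than the gain in prior probability.

\begin{lem}\label{lem:fill}
Suppose that the origin is typical and $\ell_*\ge1$. There is a nonempty family $\mathcal B$ of empty blocks in $[-R^2,R^2]$, of total length $\beta$, with the following property. If $S'$ is obtained from $S$ by occupying at most $R$ channels in each block of $\mathcal B$, then
\[
\log(D_{S'}/D_S)\le R\beta/(1+\epsilon/2).
\]
\end{lem}
\begin{proof}
All estimates below are uniform in $S$ and $S'$.

\emph{Choice of scale.} We have $1\le d\le16R^{4/3}$ and $b(2d)\ge d^{3/4}$. Let $\tau_0=dR^{1/20}$, so that $\tau_0/b(\tau_0)\le2R^{23/60}$. Choose $\tau\ge\tau_0$ to maximize $b(\tau)/\tau^{20}$. Then $2\tau\ge b(\tau)\ge b(\tau_0)(\tau/\tau_0)^{20}$. Put $\gamma=1/\log R$ and $\tau'=(1+3\gamma)\tau$. It follows that
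\begin{equation}\label{eq:scale}
R^{1/20}\le\tau\le R^{3/2},\qquad\tau\le2R^{23/60}\,b(\tau),\qquad b(\tau')\le(1+o(1))\,b(\tau).
\end{equation}
Let $\mathcal B$ consist of the empty blocks that meet $[-\tau,\tau]$. Then $\beta\ge b(\tau)>0$. The measure $\Delta=m_{S'}-m_S$ is carried by $[-\tau-1,\tau+1]$ and has mass at most $R^4$.

\emph{Passage to a small circle.} Within this proof let $\delta=\tau^{-1/20}$, $g=g_{(1+2\gamma)\tau,\delta}$ and $W=\lceil\tau\log R\rceil$. For $f\in\mathcal P$ put
\[
\Pi f(x)=\sum_{l\in\Z}(gf)(x+lW).
\]
This function lies in the span $\tilde V$ of the harmonics $\ee(jx/W)$ with $-\delta\le j/W\le1+\delta$. Their number is $N=(1+o(1))W$.

By~\eqref{eq:window}, $g\ge1/2$ on $[-\tau-1,\tau+1]$, and $g(x)\le\exp(-|x|^{0.85})$ for $|x|\ge\tau'$. Give $\mathcal P$ the norm of $L^2(m_S)$. Since $d\le\tau$, Lemma~\ref{lem:growth} shows that for $|x|\le W/2$ the linear functional
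\[
\Lambda_xf=\Pi f(x)-\one_{|x|\le\tau'}\,g(x)f(x)
\]
has norm at most $R^{-100}$.

Let $\tilde s=\min\{s,R^2\}$. Define a measure $\tilde m$ on $\T_W$ as the sum of three parts: the measure $\nu_i$ of one occupied channel from each nonempty block inside $[-\tau',\tau']$, Lebesgue measure on $\{\tau'<|x|\le W/2\}$, and $e^{-\tilde s}dx$. Give $\tilde V$ the norm of $L^2(\tilde m)$. Then $\|\Pi\|\le C$. For the first two parts this follows from the bound on $\Lambda_x$. For the third we also use the noise term of $m_S$ if $\tilde s=s$, and Lemma~\ref{lem:growth} if $\tilde s=R^2$.

\emph{Comparison of determinants.} Let $A$ and $\tilde A$ be the operators representing the form $\int|\cdot|^2d\Delta$ on $\mathcal P$ and on $\tilde V$. On the support of $\Delta$ we have $|f(x)|^2\le8|\Pi f(x)|^2+8|\Lambda_xf|^2$. Hence $A\preceq8\Pi^*\tilde A\Pi+E$, where $E\succeq0$ and $\tr E=8\int\|\Lambda_x\|^2d\Delta\le1$. Therefore
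\[
\frac{D_{S'}}{D_S}=\det(I+A)\le e\,\det(I+8\Pi^*\tilde A\Pi)\le e\,\det(I+C\tilde A)=e\,\frac{D_{N,W}(\tilde m+C\Delta)}{D_{N,W}(\tilde m)} .
\]
The numerator is at most $R^{CN}$ by Hadamard's inequality. To the denominator apply Lemma~\ref{lem:det}(b), after cutting the second part of $\tilde m$ into arcs with lengths in $[\eta,2\eta]$. The uncovered length is at most $b(\tau')+4\eta=o(W)$. By~\eqref{eq:scale}, $N\eta=o(b(\tau))$ and $N\log R=o(Rb(\tau))$. Since $\Phi_{\tilde s}\le\Phi_s$, we obtain
\[
\log(D_{S'}/D_S)\le\Phi_s\bigl((1+o(1))b(\tau)\bigr)+o(Rb(\tau)).
\]
Typicality gives $b(\tau)\le L_*(1+\epsilon/2)/(1+\epsilon)$, so the argument of $\Phi_s$ is at most $L_*$. For $a\le L_*$, Lemma~\ref{lem:phi}(b) gives $\Phi_s(a)\le R_*a\le Ra/(1+\epsilon)$. The lemma follows.
\end{proof}

\emph{A detector cannot locate sparse arcs.} For each $S$ as in Lemma~\ref{lem:fill}, fix a family $\mathcal B$. Let $S'$ range over the sets obtained by occupying between $1$ and $R$ channels in every block of $\mathcal B$. Under the prior, a block has this many occupied channels with probability at least $1/2$. Hence $\sum_{S'}\P(S')\ge2^{-|\mathcal B|}e^{R\beta}\,\P(S)$. By~\eqref{eq:dom}, Lemma~\ref{lem:fill} and $\beta\ge\eta|\mathcal B|$,
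\[
\P(S)\,\mathcal N_S\le\bigl(2e^{-\epsilon\sqrt R/3}\bigr)^{|\mathcal B|}\sum_{S'}\P(S')\,\mathcal N_{S'} .
\]
The pair $(\mathcal B,S')$ determines $S$, and $\mathcal B$ is a nonempty subset of a fixed collection of at most $R^3$ blocks. Summing over $S$ gives, for every detector and every channel $i$,
\begin{equation}\label{eq:peierls}
\P(i\in\Eh,\ \text{typical},\ \ell_*\ge1)\le\Bigl[\bigl(1+2e^{-\epsilon\sqrt R/3}\bigr)^{R^3}-1\Bigr]\P(i\in\Eh)=o(1)\,\P(i\in\Eh).
\end{equation}

\emph{Elsewhere it cannot favor empty channels.} Assign to each channel $i$ an integer origin within distance one of all its points. Suppose that $\ell_*=0$ at this origin and that $i\notin S$. Lemma~\ref{lem:growth} with $d=0$, and the bound $\log\det(I+A)\le\tr A$, give
\[
\log(D_{S\cup\{i\}}/D_S)\le\int\sup_{\|f\|_{L^2(m_S)}\le1}|f(x)|^2\,d\nu_i(x)\le C\eta .
\]
Let $\alpha_i=\P(i\in\Eh\cap S)$. By~\eqref{eq:dom},
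\[
\alpha_i\ge\frac{\rho\,e^{-C\eta}}{1-\rho}\,\P(i\in\Eh,\ i\notin S,\ \ell_*=0)\ge\frac{\rho\,e^{-C\eta}}{1-\rho}\bigl(\P(i\in\Eh,\ \ell_*=0)-\alpha_i\bigr).
\]
Rearranging gives $\alpha_i\ge\rho e^{-C\eta}\,\P(i\in\Eh,\ \ell_*=0)$.

Let $\mathcal A$ be the set of channels whose origin is atypical. Summing over $i$ and using~\eqref{eq:peierls}, we get
\[
\FDR\ge\rho e^{-C\eta}\bigl(1-o(1)-\E|\Eh\cap\mathcal A|/\theta\bigr).
\]
There are $n\le k$ origins, so Lemma~\ref{lem:typ} gives
\[
\E|\Eh\cap\mathcal A|/\theta\le\min\{\E|\mathcal A|/\theta,\ \P(\mathcal A\ne\emptyset)\}\le3\min\{p/\theta,k\}\,e^{-(1+\epsilon/4)H}=3e^{-\epsilon H/4}\to0 .
\]
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Theorem 2}\label{sec:proof2}
As before, $R=\kappa/n$ and $r=k/n$. In both parts $R\to\infty$, so $n=o(k)$.

\subsection{Proof of the first part}
Here $(1+\epsilon)R\le\min\{H,s\}$. If class $j$ contains $X$ occupied channels, then $z_j\sim\mathcal{CN}(0,X+re^{-s})$. The classes are independent. Each is empty with probability $e^{-R}$, and $ne^{-R}\to\infty$. An empty class is flagged with probability $1-o(1)$, because $re^{-s}=o(e^{-R}/R)$. So with probability $1-o(1)$ at least $ne^{-R}/2$ classes are flagged, and they contain at least $pe^{-R}/2\ge\theta$ channels.

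A class with $X\ge1$ is flagged with probability at most $e^{-R}/(RX)$. The mean number of occupied channels in flagged classes is therefore at most $ne^{-R}/R$. Treating the remaining event by Cauchy--Schwarz as before, we obtain $\FDR\le2n/(pR)+o(\rho)=o(\rho)$.

\subsection{Proof of the second part}
Here $(1-\epsilon)R\ge\min\{H,s\}$. The vectors $\ab_i=n^{-1/2}(\ee(it/p))_{t\in\mathcal T}$ have unit norm and satisfy $\sum_i\ab_i\ab_i^H=(p/n)I$. Put $G_S=\sum_{i\in S}\ab_i\ab_i^H$. Given $S$, the vector $\yb/\sqrt n$ has covariance $G_S+re^{-s}I$. Since $\rho\le\rho_0$, there are constants $\gamma$ (large) and $\zeta_0$ (small) such that
\begin{equation}\label{eq:gamma}
(1-\rho'+\rho'e^{-\gamma})^{p/n}\le e^{-(1-\epsilon/4)R}\qquad\text{for }(1-\zeta_0)\rho\le\rho'\le\rho .
\end{equation}

\emph{Case $H\le s$.} A detector can add its own noise, so we may assume that $\sigma=0$. Independent Hermitian matrices $M_i$ satisfy $\E\tr\exp\sum M_i\le\tr\exp\sum\log\E e^{M_i}$ \cite[Lemma~3.4]{tropp}. With~\eqref{eq:gamma}, this gives $\E\tr e^{-\gamma G_S}\le ne^{-(1-\epsilon/4)R}$. Call an eigenvalue \emph{small} if it is at most $\epsilon R/(4\gamma)$. The number $\Xi$ of small eigenvalues of $G_S$ satisfies
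\[
\E\,\Xi\le ne^{-(1-\epsilon/2)R}\le ke^{-(1+\epsilon/2)H}.
\]

Let $\lambda_i=\ab_i^HG_{S\cup\{i\}}^{+}\ab_i\in[0,1]$, where $+$ denotes the pseudoinverse. Then $\mathcal N_{S\cup\{i\}}\ge(1-\lambda_i)\,\mathcal N_{S\setminus\{i\}}$. This is trivial if $\lambda_i=1$. Otherwise the two covariances have the same range, and it is~\eqref{eq:dom} on that range. Conditioning on $S\setminus\{i\}$ gives $\P(i\in\Eh\cap S)\ge\rho\,\E[1-\lambda_i;\ i\in\Eh]$.

We have $\lambda_i\le C/R+\lambda_i'$, where $\lambda_i'$ is the contribution of the small eigenvalues of $G_{S\cup\{i\}}$. Also $\sum_{i\in S}\lambda_i'\le\Xi$, and $\lambda_i'$ is independent of whether $i\in S$. Hence $\E\sum_i\lambda_i'\le\E\,\Xi/\rho$. Moreover, all the $\lambda_i'$ vanish when $\Xi=0$. It follows that
\[
\frac1\theta\,\E\sum_{i\in\Eh}\lambda_i'\le\min\Bigl\{\frac1{\rho\theta},1\Bigr\}\,\E\,\Xi\le e^{-\epsilon H/2},
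\]
and so $\FDR\ge(1-o(1))\rho$.

\emph{Case $s<H$.} Let $\mathbb Q$ be the posterior law of $S$ at $\yb=0$, so that
\[
\mathbb Q(S)\propto\P(S)/\det(G_S+re^{-s}I).
\]
The log-determinant is submodular in $S$, so $\mathbb Q$ is log-supermodular. By the FKG inequality~\cite{fkg}, increasing functions of $S$ are positively correlated under $\mathbb Q$. The posterior at any other $\yb$ is $\mathbb Q$ reweighted by the increasing function $\exp(-\yb^H(G_S+re^{-s}I)^{-1}\yb/n)$. Also $\mathbb Q$ is invariant under cyclic shifts, since a shift conjugates $G_S$ by a unitary matrix. Thus, for every $i$ and $\yb$,
\begin{equation}\label{eq:fkg}
\P(i\in S\mid\yb)\ge\mathbb Q(i\in S)=\E_{\mathbb Q}|S|/p .
\end{equation}

Let $\mathcal Z(\rho')$ be the mean of $1/\det(G_S+re^{-s}I)$ when the occupancy is $\rho'$, with $r$ and $s$ held fixed. Jensen's inequality gives $\mathcal Z(\rho)\ge(2r)^{-n}$. Writing the inverse determinant as a Gaussian integral, we have
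\[
\mathcal Z(\rho')=\pi^{-n}\int_{\mathbb C^n}\prod_iF(|\ab_i^Hu|^2)^{n/p}\,du,\qquad F(w)=e^{-re^{-s}w}(1-\rho'+\rho'e^{-w})^{p/n}.
\]
The geometric Brascamp--Lieb inequality~\cite{bcct} states that $\int\prod f_i(P_iu)^{c_i}du\le\prod(\int f_i)^{c_i}$ whenever the $P_i$ are orthogonal projections with $\sum c_iP_i=I$, $c_i>0$, and $f_i\ge0$ is defined on the range of $P_i$. It gives $\mathcal Z(\rho')\le(\int_0^\infty F)^n$.

Let $\rho'$ be as in~\eqref{eq:gamma}. On $[0,\gamma]$ we have $F(w)\le e^{-crw}$, while $\int_\gamma^\infty F\le e^{s-(1-\epsilon/4)R}/r\le1/r$. Hence $\mathcal Z(\rho')\le(C/r)^n$.

Finally, fix $\zeta\in(0,\zeta_0)$ and take $\rho'=(1-\zeta)\rho/(1-\zeta\rho)$. By Jensen's inequality,
\[
(1-\zeta)^{\E_{\mathbb Q}|S|}\le\E_{\mathbb Q}(1-\zeta)^{|S|}=(1-\zeta\rho)^p\,\frac{\mathcal Z(\rho')}{\mathcal Z(\rho)}\le e^{-\zeta k}C^n .
\]
Since $n=o(k)$, we get $\liminf\E_{\mathbb Q}|S|/k\ge\zeta/\log\frac1{1-\zeta}$. Letting $\zeta\to0$ and using~\eqref{eq:fkg} gives $\FDR\ge(1-o(1))\rho$.\hfill$\square$

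\end{document}
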